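\documentclass[12pt]{article}
\usepackage{mathrsfs}
\usepackage{amssymb, amsthm, amsmath}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\cI}{\mathcal I}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Real-time equivalence of functional online learning and Brownian motion with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the entire data stream of a functional linear model can be converted, one observation at a time and without delay, into an infinite-dimensional Brownian motion with drift, and back. The conversion does not use the slope function, and its error is measured in total variation over the whole infinite trajectory. Every online procedure for one stream therefore has a counterpart for the other with almost the same joint law of all its decisions. The noise is Gaussian, and the covariate law is known and satisfies a fourth moment condition. With regularity index $r$ and capacity index $s$, the equivalence holds exactly when $r>s/2$, and we find the order of the error up to a squared logarithm. If the covariates must be left as they arrive, the threshold rises to $3s/4$, and six moments bring it back to $s/2$. In particular, there are models in which such a conversion is possible at every finite horizon and fails completely online.
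\end{abstract}

\section{Introduction}\label{sec:intro}

We work with the functional linear model
\begin{gather}\label{model}
Y=\langle\beta^*,X\rangle_2+\varepsilon .
\end{gather}
The covariate $X$ is a centered random element of $L^2(\mathcal T)$, where $\mathcal T$ is a compact Euclidean domain, and $\bE\|X\|_2^2<\infty$. The slope $\beta^*\in L^2(\mathcal T)$ is unknown, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. As is customary in the comparison of experiments, $\sigma>0$ and the law of $X$ are known. The data $(x_t,y_t)$, $t\ge1$, are independent copies of $(X,Y)$.

Guo, Guo and Shi \cite{GGS} analyze stochastic gradient descent for this model in two settings.
\begin{itemize}
\item In the \textit{finite-horizon} setting, the sample size $T$ is given and only the final estimator is judged.
\item In the \textit{online} setting, sampling never ends and an estimator is due after every observation.
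\end{itemize}
Their online rates saturate as the regularity of $\beta^*$ grows, and their finite-horizon rates do not. Behind this comparison lies a question that does not depend on the algorithm: what can be achieved in the online setting, and how do regularity and capacity determine it?

For a finite horizon, the strongest answer to such a question is an equivalence in Le Cam's sense with a Gaussian white noise model, such as that of Meister \cite{Meister}. But the transformations involved need the whole sample and change with $T$. They do not describe a learning curve, a stopping rule, or any other feature of a sequence of decisions. Our aim is an equivalence that does.

Let $L_C$ be the covariance operator of $X$, let $L_K$ be the integral operator of a continuous reproducing kernel $K$, and put $\mathscr L_K=L_C^{1/2}L_KL_C^{1/2}$. We assume that $\mathscr L_K$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\psi_i$. Define
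\begin{gather*}
\beta_i=\lambda_i^{-1}L_KL_C^{1/2}\psi_i,\qquad
\phi_i(x)=\langle\beta_i,x\rangle_2,\qquad
\theta_i=\langle L_C^{1/2}\beta^*,\psi_i\rangle_2 .
\end{gather*}
Since $L_C^{1/2}\beta_i=\psi_i$, the variables $\phi_i(X)$ are orthonormal. The \textit{Brownian stream} is
\begin{gather}\label{brownian}
\zeta_t=\theta+\sigma\xi_t\in\mathbb R^\infty,\qquad t\ge1,
\end{gather}
where all coordinates of all the $\xi_t$ are independent $N(0,1)$ variables. These are the increments of a cylindrical Brownian motion with drift $L_C^{1/2}\beta^*$. We pair them with an independent sequence of covariates, which carries no information on $\beta^*$, and compare the streams $(x_t,y_t)_{t\ge1}$ and $(x_t,\zeta_t)_{t\ge1}$.

A \textit{converter with warm-up $n$} reads one stream and imitates the other. Its $t$-th output pair is a measurable function of the first $\max\{t,n\}$ input pairs and of independent random numbers. This function must not depend on $\beta^*$. From time $n$ on, a converter thus has no delay. Its \textit{error} is the supremum, over a given class of slopes, of the total variation distance between the law of its infinite output sequence and the law of the stream it imitates.

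Let $\Delta_n$ be the larger of the infimal errors in the two directions. A converter \textit{keeps the covariates} if its $t$-th output covariate is its $t$-th input covariate. Restricting to such converters defines $\Delta_n^{\mathsf X}\ge\Delta_n$. Both sequences are non-increasing in $n$. We determine when they tend to zero.

Section \ref{sec:main} states the results and Section \ref{sec:disc} relates them to earlier work. Section \ref{sec:dec} describes the converters and reduces their error to matrix inequalities. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and the lower bounds.

\section{Main Results}\label{sec:main}

We use regularity, capacity and moment conditions of the kind adopted in \cite{GGS}.

\begin{assumption}[Regularity Condition]\label{A1}
For some $r,R>0$, the class of slopes consists of all $\beta^*\in L^2(\mathcal T)$ such that $L_C^{1/2}\beta^*=\mathscr L_K^rg$ with $\|g\|_2\le R$.
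\end{assumption}

\begin{assumption}[Capacity Condition]\label{A2}
For some $0<s\le1$ and $c_\lambda>0$, we have $\lambda_i\le c_\lambda i^{-1/s}$ for all $i$.
\end{assumption}

\begin{assumption}[Moment Condition]\label{A3}
For some $p\ge4$ and $c_{\mathsf M}\ge1$,
\[
\bE|\langle X,f\rangle_2|^p\le c_{\mathsf M}\big(\bE\langle X,f\rangle_2^2\big)^{p/2},\qquad f\in L^2(\mathcal T).
\]
\end{assumption}

Assumption \ref{A2} is implied by the condition $\Tr(\mathscr L_K^s)<\infty$ of \cite{GGS}, and the moment condition used there is the case $p=4$. We need neither a bound on $\|X\|_2$ nor any alignment of $L_K$ with $L_C$.

\subsection{Analysis of General Converters}

\begin{thm}\label{thm1}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} (with $p=4$) hold, and let $2r>s$. For every $n\ge2$ there are converters in both directions, with warm-up $n$, whose errors are at most
\begin{gather}\label{rate1}
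C_1\,n^{-\frac{2r-s}{4r+2s}}\log^2n .
\end{gather}
The converter from the data stream to the Brownian stream keeps the covariates. The constant $C_1$ depends only on $r,s,R/\sigma,c_\lambda$ and $c_{\mathsf M}$.
\end{thm}

Neither the condition nor the exponent can be improved, whatever the law of $X$.

\begin{thm}\label{thm2}
Let Assumptions \ref{A1} and \ref{A3} (with $p=4$) hold, and suppose that $\inf_ii^{1/s}\lambda_i>0$. There is $C_2>0$ such that
\[
\Delta_n\ge C_2\min\Big\{1,\;n^{-\frac{2r-s}{4r+2s}}\Big\},\qquad n\ge1 .
\]
\end{thm}

So when $\lambda_i\asymp i^{-1/s}$, we have $\Delta_n\to0$ if and only if $r>s/2$. The proof of Theorem \ref{thm2} looks only at the first $n$ outputs. Imitating the whole future without delay therefore costs at most a factor of order $\log^2n$ more than imitating one sample of size $n$.

An \textit{online procedure} issues, at each time $t\ge n$, a possibly randomized decision $a_t$ based on the first $t$ pairs. The decision may be an estimator, a confidence set, or an instruction to stop. Composing a procedure with a converter gives the following.

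\begin{cor}\label{cor}
Under the conditions of Theorem \ref{thm1}, every online procedure for either stream has a counterpart for the other such that, for every slope in the class, the two laws of $(a_t)_{t\ge n}$ are within \eqref{rate1} in total variation. For every loss $\ell(\beta^*,(a_t)_{t\ge n})\in[0,1]$, the minimax risks of the two streams differ by at most \eqref{rate1}, and so do their Bayes risks.
\end{cor}

\begin{remark}
For estimation, \cite{GGS} assumes $\beta^*=L_K^{1/2}(L_K^{1/2}L_CL_K^{1/2})^{r'}g$ with $r'>0$. This gives Assumption \ref{A1} with $r=r'+1/2$, so Theorem \ref{thm1} applies for every $s\le1$, including the capacity independent case $s=1$. For $\hat\beta=\sum_i\hat\theta_i\beta_i$, the prediction error is $\sum_i(\hat\theta_i-\theta_i)^2$ and the squared RKHS error is $\sum_i(\hat\theta_i-\theta_i)^2/\lambda_i$. Which pairs of learning curves are attainable with a given probability thus becomes a question about independent scalar Brownian motions.
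\end{remark}

\subsection{Analysis of Converters That Keep the Covariates}

Some online losses, such as the cumulative error $\sum_t\langle\hat\beta_t-\beta^*,x_{t+1}\rangle_2^2$, involve the covariates that actually arrive. Converters that keep the covariates transfer these problems as well. Put
\[
\gamma_p=\min\Big\{1,\;\frac{2p-4}{p+2}\Big\}.
\]

\begin{thm}\label{thm3}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and let $2r\gamma_p>s$. Then
\[
\Delta^{\mathsf X}_n\le C_3\,n^{-\frac{2r\gamma_p-s}{4r+2s}}\log^2n,\qquad n\ge2,
\]
where $C_3$ depends only on $r,s,p,R/\sigma,c_\lambda$ and $c_{\mathsf M}$.
\end{thm}

The condition reads $r>3s/4$ for $p=4$ and $r>s/2$ for $p\ge6$. To see that it is sharp, consider the \textit{Student process} with $p$ degrees of freedom. This is $X=\sqrt A\,X_0$, where $X_0$ is centered Gaussian with covariance $L_C$, and $A=(p-2)/\chi^2_p$ is independent of $X_0$. It satisfies the moment inequality of Assumption \ref{A3} for every exponent below $p$.

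\begin{thm}\label{thm4}
Let $X$ be a Student process with $p\in(4,6)$ degrees of freedom. Let Assumption \ref{A1} hold, and suppose that $\inf_ii^{1/s}\lambda_i>0$. If $2r\gamma_p<s$, then $\Delta_n^{\mathsf X}=1$ for every $n$.
\end{thm}

Since $\gamma_p$ is continuous in $p$, Theorems \ref{thm2}, \ref{thm3} and \ref{thm4} show that the critical regularity under $p\ge4$ moments is
\[
r=s\,\max\Big\{\frac12,\;\frac{p+2}{4p-8}\Big\}.
\]

\begin{remark}\label{rem:gap}
At a finite horizon $T$, keeping the covariates is free. The second converter in the proof of Theorem \ref{thm1}, run with $n=T$, can use the given $x_1,\dots,x_T$ and draw the later covariates itself. Now take a Student process with $\lambda_i\asymp i^{-1/s}$ and $s<2r<s/\gamma_p$. The finite-horizon error tends to zero polynomially in $T$, while the online error equals one after any warm-up. Real-time equivalence is therefore not a formal consequence of equivalence at each horizon.
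\end{remark}

\section{Comparisons and Discussions}\label{sec:disc}

Work on functional online learning has mainly studied particular algorithms. Convergence rates appear in \cite{CTFG,GGS,MG}, and inference from streaming data is treated in \cite{Xie,JLS}. Li et al.\ \cite{Li} prove a gap between horizon-dependent and monotone horizon-free step-sizes in a scaling-law model of kernel regression. Our results concern the information in the stream, and apply to all procedures at once.

Asymptotic equivalence with white noise was established for regression by Brown and Low \cite{BL} and for density estimation by Nussbaum \cite{Nussbaum}. Random designs are treated by Brown et al.\ \cite{BCLZ} and Rei{\ss} \cite{Reiss}, and recently for spheres \cite{Kroll} and additive models \cite{JMR}. The closest result to ours is Meister's \cite{Meister}, for Model \eqref{model} with a known design law. The obstruction at smoothness $1/2$ goes back to Brown and Zhang \cite{BZ}, and Ray and Schmidt-Hieber \cite{RS} obtain sharp rates for the Le Cam distance in density and intensity estimation. All these results compare experiments at one sample size, as does the proof of Theorem \ref{thm2}.

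The comparison of sequential experiments is due to Greenshtein \cite{Greenshtein}; see also Norberg \cite{Norberg}. Hirano and Porter \cite{HP} derive local Gaussian limits for sequential decisions. We know of no earlier equivalence that is global over a nonparametric class, has no delay, and covers an infinite time span. Strong approximations, which underlie time-uniform inference in \cite{WS}, are of a different nature. They place given partial sums near a Brownian motion, through a coupling that depends on the true parameter. A converter does not know the parameter, and its output is close in total variation.

Our proofs borrow three ideas. Linear Gaussian experiments are ordered by their information matrices \cite{HT}, and sequential ones by cumulative precision \cite{Greenshtein}; Lemma \ref{lem:account} is a matrix form of this. Localization by sample splitting is as in \cite{Nussbaum}. Triangular factors, which put the cost of a correction on the high frequencies, are used in \cite{Reiss}.

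The new difficulty is that one data pair carries information of rank one, while a Brownian increment carries information of full rank. A converter must hold information in reserve. It can afford only a small reserve at low frequencies, too small to absorb the accumulated empirical correlation between low and high frequencies. We cancel that correlation as it arises, at a speed that depends on the two frequencies and on the size of the covariate. The speeds are chosen so that the contribution of a large covariate remains a perfect square (Lemma \ref{lem:lower}). This is why four moments suffice in Theorem \ref{thm1}.

\begin{remark}
The proof of Theorem \ref{thm1} uses only the orthonormality of the $\phi_i$ and the two bounds \eqref{basic} below. The second bound holds whenever $\sum_{i\le d}\phi_i(x)^2=O(d)$ uniformly in $x$. So the theorem also applies to nonparametric regression with uniform design on a torus or a sphere, over Sobolev balls of smoothness greater than half the dimension. This extends the random design equivalences of \cite{Reiss,Kroll} to the whole stream.
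\end{remark}

We leave open the logarithmic gap between Theorems \ref{thm1} and \ref{thm2} and, for $p<6$, the exact rate of $\Delta_n^{\mathsf X}$ and the boundary case $2r\gamma_p=s$. Non-Gaussian noise and unknown covariate laws are not covered. The converters store large matrices and are not meant to compete with stochastic gradient descent in cost.

\section{Error Decomposition}\label{sec:dec}

By rescaling we take $\sigma=1$. Put $\alpha=r/s$ and $\phi=(\phi_i)_{i\ge1}$. Norms and inner products without subscripts are those of $\ell^2$, and $P_d$ is the projection onto the first $d$ coordinates. Finite matrices are padded with zeros when needed. In Sections \ref{sec:dec} and \ref{sec:upper}, the symbol $\lesssim$ hides constants depending only on $r,s,p,R,c_\lambda,c_{\mathsf M}$.

For $v\in\ell^2$, the series $\langle\phi(X),v\rangle$ converges in mean square, and $\langle\phi(X),\theta\rangle=\langle\beta^*,X\rangle_2$. The assumptions and the Cauchy--Schwarz inequality give
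\begin{gather}\label{basic}
\sum_ii^{2\alpha}\theta_i^2\lesssim1,\qquad
\bE\big[\|P_d\phi(X)\|^2\langle\phi(X),v\rangle^2\big]\le c_{\mathsf M}\,d\,\|v\|^2 .
\end{gather}

\begin{lem}\label{lem:account}
Let $G_t,H_t$ be finite matrices such that
\[
B_t=\sum_{k\le t}(G_k^\top G_k-H_k^\top H_k)\succeq0\qquad\text{for all }t.
\]
There is a randomized rule, not involving $\theta$, that turns independent vectors $g_t\sim N(G_t\theta,I)$ into independent vectors $o_t\sim N(H_t\theta,I)$, and that produces $o_t$ from $(G_k,H_k,g_k)_{k\le t}$.
\end{lem}

\begin{proof}
We maintain a vector $z_t\sim N(B_t\theta,B_t)$ independent of $o_1,\dots,o_t$, starting from $z_0=0$. Put $B=B_{t-1}+G_t^\top G_t\succeq H_t^\top H_t$ and $z=z_{t-1}+G_t^\top g_t\sim N(B\theta,B)$. With $B^+$ the pseudo-inverse and $\xi$ a fresh standard normal vector, let
\[
o_t=H_tB^+z+(I-H_tB^+H_t^\top)^{1/2}\xi,\qquad z_t=z-H_t^\top o_t .
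\]
Since $H_tB^+B=H_t$, the vector $o_t$ has mean $H_t\theta$ and covariance $I$, and $\mathrm{Cov}(z,o_t)=H_t^\top$. Hence $z_t$ is uncorrelated with $o_t$ and has law $N(B_t\theta,B_t)$. The two vectors are jointly Gaussian and independent of $o_1,\dots,o_{t-1}$.
\end{proof}

We call this rule an \textit{account}, with \textit{deposits} $g_t$, \textit{withdrawals} $o_t$ and \textit{balance} $B_t$. The account is \textit{overdrawn} if some $B_t$ fails to be positive semi-definite.

Given an integer $m\ge2$, let $L=\lfloor\log_2m\rfloor+1$ and $d_k=2^{k-1}$. Split the coordinates $1,\dots,m$ into the \textit{bands} $\{i\le m:d_k\le i<2d_k\}$, $1\le k\le L$. We write $v^{(k)}$ for the part of a vector in band $k$, and $E_{kl}$ for the blocks of a matrix. For a fixed $\gamma\in[2/3,1]$, put
\[
q_m(h)=m^{1-\gamma}\sum_ii^\gamma h_i^2 .
\]
Then
\begin{gather}\label{qdom}
\sum_{k\le L}d_k\|h^{(k)}\|^2+m\|(I-P_m)h\|^2\le q_m(h).
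\end{gather}

We now describe the converters. We may assume that $n$ is large, since otherwise the upper bounds are trivial. Cut time into consecutive \textit{epochs} $\cI_0,\cI_1,\dots$ of lengths $m_0=m_1=\lfloor n/2\rfloor$ and $m_{j+1}=2m_j$ for $j\ge1$. The \textit{pilot} computed from $m$ pairs of either stream is
\[
\frac1m\sum_tP_d\zeta_t\quad\text{or}\quad\frac1m\sum_ty_tP_d\phi(x_t),\qquad d=\lceil m^{1/(2\alpha+1)}\rceil .
\]
In epoch $j$ the converter uses a pilot $\hat\theta_j$. For $j\ge1$ it is computed from the \textit{outputs} of $\cI_{j-1}$. The pilot $\hat\theta_0$ is computed from the \textit{inputs} of $\cI_1$, which lie within the warm-up.

Let $t\in\cI_j$, $m=m_j$ and $u_t=P_m\phi(x_t)$. The converters depend on $2m\times2m$ matrices $F_t$, to be chosen later.
\begin{itemize}
\item The \textit{forward converter} deposits $(y_t,\,F_t\hat\theta_j+\xi_t')$, where $\xi_t'$ is fresh standard normal noise. It takes for $G_t$ the row $u_t^\top$ stacked on $F_t$, and withdraws $o_t$ with $H_t=P_{2m}+F_t$. Its output is $o_t-F_t\hat\theta_j$, extended by fresh $N(0,1)$ coordinates. The balance changes by
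\begin{gather}\label{incF}
u_tu_t^\top-P_{2m}-F_t-F_t^\top .
\end{gather}
\item The \textit{backward converter} deposits $P_{2m}\zeta_t+F_t\hat\theta_j$ with $G_t=P_{2m}+F_t$. It withdraws $o_t$ with $H_t=\tilde u_t^\top$, where $\tilde u_t$ is obtained from $u_t$ by setting some bands to zero, by a rule that is fixed within the epoch. Its output is the label $o_t+\langle u_t-\tilde u_t,\hat\theta_j\rangle$. The balance changes by at least
\begin{gather}\label{incB}
P_m+F_t+F_t^\top-\tilde u_t\tilde u_t^\top .
\end{gather}
\end{itemize}
In the forward case we put $\tilde u_t=u_t$. The epoch $\cI_0$ counts as a single step of the account. If the account is ever overdrawn, the converter outputs zeros from then on.

\begin{prop}\label{prop:dec}
Let $2\alpha\gamma>1$. Suppose that for $t\in\cI_j$ the matrix $F_t$ depends only on the covariates of $\cI_j$ in the forward case, and only on those of $\cI_j\cup\cI_{j+1}$ in the backward case. Suppose also that, for each $j$ and each fixed $h$,
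\begin{gather}\label{cost}
\sum_{t\in\cI_j}\bE\big[\|F_th\|^2+\langle\phi(x_t)-\tilde u_t,h\rangle^2\big]\lesssim(\log m_j)^4\,q_{m_j}(h).
\end{gather}
Then the joint law of the covariates and the outputs differs from the target law in total variation by at most
\[
\bP(\text{overdrawn})+O\big(n^{-\omega}\log^2n\big),\qquad\omega=\frac{2\alpha\gamma-1}{4\alpha+2},
\]
uniformly over the class of slopes.
\end{prop}

\begin{proof}
Put $h_j=\theta-\hat\theta_j$, and note that $\hat\theta_j$ vanishes beyond coordinate $m=m_j$. For fixed covariates and a fixed pilot, the deposit at time $t\in\cI_j$ has law $N(G_t\theta+f_t,I)$. If $o_t\sim N(H_t\theta,I)$, the output has the target law shifted by $e_t$. Here
\begin{align*}
f_t&=\big(\langle\phi(x_t)-u_t,h_j\rangle,\,-F_th_j\big),&e_t&=F_th_j-(I-P_{2m})h_j&&\text{(forward)},\\
f_t&=-F_th_j,&e_t&=-\langle\phi(x_t)-\tilde u_t,h_j\rangle&&\text{(backward)}.
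\end{align*}
Let $c_t=\|e_t\|^2+\|f_t\|^2$.

Define a \textit{reference process} as follows. Take a true target stream and leave $\cI_0$ unchanged. For $j=1,2,\dots$, compute $\hat\theta_j$ from the responses now standing in $\cI_{j-1}$, and add $e_t$ to the response at each $t\in\cI_j$. Below, $\bE c_t$ refers to the actual pilot $\hat\theta_0$ when $t\in\cI_0$, and to the reference process otherwise.

\medskip\noindent\textit{Step 1: comparison of laws.}
Whether the account is overdrawn depends only on the covariates. Fix covariates for which it is not. We make four changes. Each uses that a shift $v$ of a standard Gaussian vector or sequence has Kullback--Leibler divergence $\|v\|^2/2$.

Condition on all inputs after $\cI_0$, so that $\hat\theta_0$ is a constant. First, replace the deposits of $\cI_0$ by exact ones, with laws $N(G_t\theta,I)$. By Lemma \ref{lem:account}, the withdrawals of $\cI_0$ are now exact and independent of the vector left in the account. Second, remove the shifts $e_t$ from the outputs of $\cI_0$. Each change has divergence at most $\frac12\sum_{\cI_0}c_t$. The rest of the run depends on $\cI_0$ only through these outputs and the vector left in the account. Both are now exact, and independent of each other and of the later inputs.

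Third, replace all later deposits by exact ones. Given the past, this shifts the deposit at time $t$ by $-f_t$. By Lemma \ref{lem:account}, the outputs now have the law of the reference process. Fourth, remove the remaining shifts $e_t$, each of which is a function of the covariates and of earlier outputs. By the chain rule, applied under the run with exact deposits, each of these two changes has divergence at most $\frac12\sum_{t\notin\cI_0}\bE[c_t\mid\text{covariates}]$.

By the inequalities of Pinsker and Jensen, the total variation distance is at most
\begin{gather}\label{tvsum}
\bP(\text{overdrawn})+2\Big(\sum_t\bE c_t\Big)^{1/2}.
\end{gather}

\noindent\textit{Step 2: accuracy of the pilots.}
Put $\rho_j=(\log m_j)^4\,\bE q_{m_j}(h_j)$. In the reference process, induction shows that $h_j$, $j\ge1$, depends only on the covariates and noise of earlier epochs. Also $h_0$ is independent of $(x_t,F_t)_{t\in\cI_0}$. So \eqref{qdom} and \eqref{cost} give $\sum_{\cI_j}\bE c_t\lesssim\rho_j$ for all $j$.

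By \eqref{basic}, a pilot computed from $m$ true pairs estimates $P_d\theta$ with mean squared error $O(d/m)$. We bound the effect on $\hat\theta_{j+1}$ of the shifts in $\cI_j$, $j\ge1$. In the forward case, $\bE\|m^{-1}\sum e_t\|^2\lesssim\rho_j/m$. In the backward case, the vectors $e_tP_d\phi(x_t)$ are independent and identically distributed given $h_j$. By Bessel's inequality, their mean has squared norm at most $\bE[e_t^2\mid h_j]$. Splitting $e_t$ over the $L$ bands and the remaining coordinates, \eqref{basic} bounds their second moment by $c_{\mathsf M}(L+1)d\|h_j\|^2$. In both cases,
\[
\bE\|P_dh_{j+1}\|^2\lesssim(1+\rho_j)\,d/m .
\]
Moreover $\sum_{i>d}i^\gamma\theta_i^2\lesssim d^{\gamma-2\alpha}\lesssim d^{1+\gamma}/m$. Since $m^{-\gamma}d^{1+\gamma}\asymp m^{-2\omega}$, we obtain
\[
\rho_{j+1}\lesssim(1+\rho_j)\,m_j^{-2\omega}\log^4m_j\quad(j\ge1),\qquad\rho_0+\rho_1\lesssim n^{-2\omega}\log^4n .
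\]
For large $n$, induction gives $\rho_j\le1$ for all $j$. Therefore $\sum_j\rho_j\lesssim n^{-2\omega}\log^4n$, and \eqref{tvsum} finishes the proof.
\end{proof}

\section{Bounding the Conversion Error from Above}\label{sec:upper}

It remains to find matrices $F_t$ that satisfy \eqref{cost} and prevent an overdraft.

\subsection{Analysis within One Epoch}

Fix an epoch of length $m$ and number its times $1,\dots,m$. For a symmetric $m\times m$ matrix $E$, let $\Up(E)$ have the blocks $E_{kl}$ for $k<l$, the blocks $E_{kk}/2$ on the diagonal, and zeros below. Then
\begin{gather}\label{up}
\Up(E)+\Up(E)^\top=E,\qquad\|\Up(E)h\|^2\le L\sum_{k\le l}\|E_{kl}h^{(l)}\|^2 .
\end{gather}
By \eqref{basic}, a copy $u$ of $u_t$ satisfies
\begin{gather}\label{band}
\bE\big[\|u^{(k)}\|^2\langle u,v\rangle^2\big]\le2c_{\mathsf M}d_k\|v\|^2 .
\end{gather}
Since $\sum_{k\le l}d_k\le2d_l$, it follows that
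\begin{gather}\label{batch}
U^\circ=\Up\Big(\frac1m\sum_{t\le m}u_tu_t^\top-P_m\Big)\quad\text{satisfies}\quad m\,\bE\|U^\circ h\|^2\lesssim Lq_m(h).
\end{gather}
This matrix matches the two total informations at the end of the epoch. At intermediate times we need a reserve. Let $b_k=m(d_k/m)^{\gamma/2}\ge\sqrt{md_k}$, and let $\Lambda$ be the diagonal matrix equal to $C_0L^2b_k$ on band $k$, where $C_0$ is a sufficiently large constant. Then
\begin{gather}\label{reserve}
\|\Lambda h\|^2\lesssim mL^4q_m(h).
\end{gather}

We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. Let $Z_j$ be independent centered matrices with at most $m$ rows and columns and $\|Z_j\|_{\mathsf{op}}\le b$. If $\sum\bE Z_jZ_j^\top$ and $\sum\bE Z_j^\top Z_j$ have norm at most $v$, then
\[
\bP\Big(\big\|\textstyle\sum Z_j\big\|_{\mathsf{op}}\ge x\Big)\le2m\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).
\]
A bar over a random matrix will mean that its expectation has been subtracted.

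\begin{lem}\label{lem:bern}
For $a=0,1,\dots$, let $N_j(a)$ be a symmetric matrix determined by $x_j$, with blocks $c_{kl}u_j^{(k)}u_j^{(l)\top}$. Suppose that for $k\le l$ the scalars $c_{kl}=c_{kl}(a,x_j)$ satisfy
\[
0\le c_{kl}\le\exp\Big(-\frac am\sqrt{d_l/d_k}\Big),\qquad c_{kl}\|u_j^{(k)}\|\|u_j^{(l)}\|\le\sqrt{b_kb_l}.
\]
Then, with probability at least $1-1/m$, we have $\pm\sum_{j\le t}\bar N_j(t-j)\preceq\Lambda/2$ for all $t\le m$.
\end{lem}

\begin{proof}
Fix $t$ and a block $k\le l$. The summands have norm at most $2\sqrt{b_kb_l}$. By \eqref{band}, both variance parameters are at most
\[
2c_{\mathsf M}d_l\sum_{a\ge0}\exp\Big(-\frac am\sqrt{d_l/d_k}\Big)\le4c_{\mathsf M}m\sqrt{d_kd_l}\le4c_{\mathsf M}b_kb_l .
\]
Apply Bernstein's inequality and a union bound over $t,k,l$. With probability at least $1-1/m$, all the blocks have norm $O(L\sqrt{b_kb_l})$. The quadratic form at $v$ is then bounded in absolute value by a constant times
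$L(\sum_k\sqrt{b_k}\|v^{(k)}\|)^2\le L^2\sum_kb_k\|v^{(k)}\|^2$.
\end{proof}

The next lemma is the main step.

\begin{lem}\label{lem:lower}
Let $\gamma=1$. There are $m\times m$ matrices $U_t$, depending only on $x_1,\dots,x_{t-1}$, such that $\sum_{t\le m}\bE\|U_th\|^2\lesssim Lq_m(h)$ for every $h$ and, with probability at least $1-1/m$,
\[
\sum_{j\le t}\big(u_ju_j^\top-P_m-U_j-U_j^\top\big)\succeq-\Lambda\qquad\text{for all }0\le t\le m .
\]
\end{lem}

\begin{proof}
For one covariate, with $u=P_m\phi(x)$, define
\[
\kappa=1+\sum_k\frac{\|u^{(k)}\|^2}{d_k},\qquad\tau_k=\min\big\{1,\kappa\sqrt{d_k/m}\big\}.
\]
For $k\le l$ we have $1\le\tau_l/\tau_k\le\sqrt{d_l/d_k}$, with equality on the right when $\tau_l<1$. For an age $a\ge0$, let $M(a)$ be the symmetric matrix with blocks
\[
M(a)_{kl}=w_{kl}(a)\,u^{(k)}u^{(l)\top},\qquad w_{kl}(a)=\exp\Big(-\frac{a\,\tau_l}{m\,\tau_k}\Big),\qquad k\le l .
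\]
Write $M_j(a)$ for this matrix at $x=x_j$, and set
\[
W_t=\sum_{j\le t}\bar M_j(t-j),\qquad E_t=\sum_{j<t}\big[\bar M_j(t-1-j)-\bar M_j(t-j)\big],\qquad U_t=\Up(E_t).
\]
Since $\bar M_t(0)=u_tu_t^\top-P_m$, we have $W_t-W_{t-1}=u_tu_t^\top-P_m-E_t$. So $W_t$ is the sum in the statement.

We first bound $U_t$. The decrements of $w_{kl}$ are nonnegative, sum to one, and are at most $\sqrt{d_l/d_k}/m$. The sum of their squares is therefore at most $\sqrt{d_l/d_k}/m$. The terms of $E_t$ are independent and centered, and the covariates are identically distributed. So \eqref{band} gives, for $k\le l$,
\begin{gather}\label{Et}
\bE\|(E_t)_{kl}h^{(l)}\|^2\le\frac{2c_{\mathsf M}\sqrt{d_kd_l}}m\,\|h^{(l)}\|^2 .
\end{gather}
As $\sum_{k\le l}\sqrt{d_k}\le4\sqrt{d_l}$, the bound on $U_t$ follows from \eqref{up} and \eqref{qdom}.

To bound $W_t$ from below, we complete a square. Define a vector $z(a)$ and a matrix $N(a)$ by
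\[
z(a)^{(k)}=\exp\Big(-\frac am\Big(\frac1{\tau_k}-\frac12\Big)\Big)u^{(k)},\qquad N(a)=M(a)-z(a)z(a)^\top .
\]
For $k\le l$, the block $N(a)_{kl}$ equals $c_{kl}u^{(k)}u^{(l)\top}$, where
\[
c_{kl}=\exp\Big(-\frac{a\,\tau_l}{m\,\tau_k}\Big)-\exp\Big(-\frac am\Big(\frac1{\tau_k}+\frac1{\tau_l}-1\Big)\Big).
\]
If $\tau_l=1$, then $c_{kl}=0$. If $\tau_l<1$, then $0\le c_{kl}\le\exp(-a\sqrt{d_l/d_k}/m)$. In this case also $\kappa<\sqrt{m/d_l}$, so
\[
\|u^{(k)}\|\|u^{(l)}\|\le\kappa\sqrt{d_kd_l}\le\sqrt{md_k}\le\sqrt{b_kb_l}.
\]
Thus Lemma \ref{lem:bern} applies to $N$. Dropping the positive semi-definite terms $zz^\top$, we get, on the event of that lemma,
\[
W_t\succeq-\Lambda/2-\sum_{a\ge0}\bE\,z(a)z(a)^\top .
\]
Finally, $2/\tau_k-1\ge1/\tau_k$ and $\sum_ae^{-a/(m\tau_k)}\le1+m\tau_k\le2\kappa b_k$. By \eqref{band},
\[
\sum_a\bE\langle z(a),v\rangle^2\le2L\sum_kb_k\,\bE\big[\kappa\langle u^{(k)},v^{(k)}\rangle^2\big]\le2L(1+2c_{\mathsf M}L)\sum_kb_k\|v^{(k)}\|^2 .
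\]
For large $C_0$ this is at most $v^\top\Lambda v/2$.
\end{proof}

For the reverse inequality, the squares have the wrong sign, and large covariates must be truncated.

\begin{lem}\label{lem:upper}
Let $4\le p\le6$ and $\gamma=\gamma_p$. Put $\tilde u_t^{(k)}=u_t^{(k)}\mathbf 1\{\|u_t^{(k)}\|^2\le b_k\}$. There are $m\times m$ matrices $U_t$, depending only on $x_1,\dots,x_{t-1}$, such that
\[
\sum_{t\le m}\bE\big[\|U_th\|^2+\langle\phi(x_t)-\tilde u_t,h\rangle^2\big]\lesssim L^2q_m(h)
\]
for every $h$ and, with probability at least $1-1/m$,
\[
\sum_{j\le t}\big(\tilde u_j\tilde u_j^\top-P_m-U_j-U_j^\top\big)\preceq\Lambda\qquad\text{for all }0\le t\le m .
\]
\end{lem}

\begin{proof}
Let $\Omega_k$ be the event that band $k$ is removed. The inequalities of Minkowski and Markov give $\bP(\Omega_k)\le c_{\mathsf M}(d_k/b_k)^{p/2}$. Since $d_k/b_k=(d_k/m)^{4/(p+2)}$, we have $\bP(\Omega_k)^{1-2/p}\lesssim(d_k/m)^\gamma$. By H\"older's inequality, for $k\le l$,
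\begin{gather}\label{holder}
\bE\big[|\langle u,v\rangle\langle u,v'\rangle|\,\mathbf 1_{\Omega_k\cup\Omega_l}\big]\lesssim(d_l/m)^\gamma\|v\|\|v'\| .
\end{gather}
Splitting $h$ into bands, we deduce $m\,\bE\langle\phi(x_t)-\tilde u_t,h\rangle^2\lesssim Lq_m(h)$. Let $E^\circ=\bE\tilde u\tilde u^\top-P_m$. By \eqref{holder}, $\|E^\circ_{kl}\|_{\mathsf{op}}\lesssim(d_l/m)^\gamma$ for $k\le l$, so $m\|\Up(E^\circ)h\|^2\lesssim L^2q_m(h)$.

Define $M$, $W_t$ and $E_t$ as in the previous proof, with $\tilde u$ in place of $u$ and with the weights $w_{kl}(a)=\exp(-a\sqrt{d_l/d_k}/m)$. Put $U_t=\Up(E_t+E^\circ)$. Again $W_t$ is the sum in the statement, and \eqref{Et} still holds. Because of the truncation, Lemma \ref{lem:bern} now applies to $M$ itself.
\end{proof}

\subsection{Analysis over the Whole Stream}

Below, unprimed objects belong to the current epoch and primed objects to the next one. Each epoch saves the reserve that the next one needs. In $\cI_0$ we always take $U_t=U^\circ$ and $\tilde u_t=u_t$, so that
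\begin{gather}\label{first}
\sum_{t\in\cI_0}\big(u_tu_t^\top-P_m-U_t-U_t^\top\big)=0 .
\end{gather}
In the later epochs we apply Lemma \ref{lem:lower} or Lemma \ref{lem:upper}. Their events hold in all epochs simultaneously, except with probability at most $\sum_j1/m_j\lesssim1/n$, and we argue on the intersection. Note that $m'\le2m$ and $q_{m'}\le2q_m$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $\gamma=1$. For the forward converter, let $U_t$ be given by Lemma \ref{lem:lower} and put
\[
F_t=U_t-\tfrac12(P_{2m}-P_m)-\frac{\Lambda'}{2m}.
\]
The change \eqref{incF} equals $u_tu_t^\top-P_m-U_t-U_t^\top+\Lambda'/m$. By \eqref{first}, the balance after $\cI_0$ is $\Lambda'$. If a later epoch starts with a balance of at least $\Lambda$, then after $t$ of its steps the balance is at least $(t/m)\Lambda'$. By induction, the account is never overdrawn. Condition \eqref{cost} follows from Lemma \ref{lem:lower}, \eqref{qdom}, \eqref{batch} and \eqref{reserve}. After the warm-up no future input is used, so this is a converter that keeps the covariates.

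The backward converter discards the input covariates and draws its own sequence in advance. It can therefore apply Lemma \ref{lem:lower} to each epoch \textit{in reversed time}. This gives matrices $U_t$ such that
\[
V_t:=\Lambda+\sum_{t<j\le m}\big(u_ju_j^\top-P_m-U_j-U_j^\top\big)\succeq0,\qquad0\le t\le m .
\]
We have $V_0=J+J^\top$ with $J=\Lambda/2+mU^\circ-\sum_jU_j$. By \eqref{batch}, \eqref{reserve} and the Cauchy--Schwarz inequality, $\bE\|Jh\|^2\lesssim mL^4q_m(h)$. Put
\[
\tilde u_t=u_t,\qquad F_t=U_t+J'/m .
\]
Then \eqref{cost} holds. By \eqref{first}, the balance after $\cI_0$ is at least $V_0'$. In a later epoch, the first $t$ changes \eqref{incB} add up to $V_t-V_0+(t/m)V_0'$. If that epoch starts with at least $V_0$, its balance after $t$ steps is at least $(t/m)V_0'\succeq0$. So this account is never overdrawn either.

Proposition \ref{prop:dec}, with $\omega=(2r-s)/(4r+2s)$, now gives \eqref{rate1} in both directions.
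\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We may assume $p\le6$. The forward direction is covered by Theorem \ref{thm1}. For the backward direction take $\gamma=\gamma_p$, let $\tilde u_t$ and $U_t$ be given by Lemma \ref{lem:upper}, and put $F_t=U_t+\Lambda'/(2m)$. After the warm-up these use no future covariate, so the converter can keep its input covariates. The balance after $\cI_0$ is at least $\Lambda'$. By \eqref{incB} and Lemma \ref{lem:upper}, a later epoch that starts with at least $\Lambda$ has at least $(t/m)\Lambda'$ after $t$ steps. Condition \eqref{cost} follows as before, and Proposition \ref{prop:dec} completes the proof.
\end{proof}

\section{Bounding the Conversion Error from Below}\label{sec:lower}

Both proofs concern converters that read the Brownian stream. We draw $\theta\sim N(0,I_d/m)$ in the first $d$ coordinates and let $\beta^*=\sum_{i\le d}\theta_i\beta_i$. Suppose that
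\begin{gather}\label{fits}
4d/m\le R^2\lambda_d^{2r},
\end{gather}
which holds when $d$ is at most a small constant times $m^{1/(2\alpha+1)}$. Then $\beta^*$ belongs to the class, except with probability $\bP(\chi_d^2>4d)\le e^{-d/2}$. For a converter with error $\epsilon$, the joint law of $\theta$ and the output is thus within $\epsilon+e^{-d/2}$ of the joint law of $\theta$ and a true data stream.

In this section $u_t=P_d\phi(x_t)$. From a true or an imitated data stream we compute
\[
\Sigma_t=\Big(mI+\sum_{j\le t}u_ju_j^\top\Big)^{-1},\qquad\nu_t=\Sigma_t\sum_{j\le t}y_ju_j .
\]
For true data, the posterior of $\theta$ at time $t$ is $N(\nu_t,\Sigma_t)$. For the Brownian stream it is $N(\mu_t,I/(m+t))$, where $\mu_t=(m+t)^{-1}\sum_{j\le t}P_d\zeta_j$. The latter is unchanged by conditioning on the covariates and on the converter's random numbers.

\begin{proof}[Proof of Theorem \ref{thm2}]
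Since $\Delta_n$ is non-increasing, it suffices to treat large $n$. Take $m=n$ and $d=\lfloor c\,n^{\min\{1/2,\,1/(2\alpha+1)\}}\rfloor$, with $c\le1$ so small that \eqref{fits} holds. Let $D=n^{-1}\sum_{t\le n}u_tu_t^\top-I$, with positive part $D_+$. Define the symmetric convex set
\[
\mathcal C=\big\{z\in\mathbb R^d:\ z^\top D_+z/2\le\log\det(I+D_+/2)\big\}
\]
and the statistic
\[
Q=\mathbf 1\big\{\sqrt{2n}(\theta-\nu_n)\in\mathcal C\big\}-N(0,I)(\mathcal C)\in[-1,1].
\]

For imitated data, condition on the first $n$ inputs and on the converter's random numbers. Then $\nu_n$ and $\mathcal C$ are fixed, and $\sqrt{2n}(\theta-\nu_n)$ is a shifted standard normal vector. By Anderson's inequality \cite{Anderson}, a shift cannot increase the standard Gaussian measure of a symmetric convex set. So $\bE Q\le0$.

For true data, $\sqrt{2n}(\theta-\nu_n)$ is conditionally $N(0,(I+D/2)^{-1})$. This law gives $\mathcal C$ the same mass as $N(0,(I+D_+/2)^{-1})$ does, and $\mathcal C$ is the set where the density of the latter is at least that of $N(0,I)$. The conditional mean of $Q$ is therefore the total variation distance between these last two laws. By \cite[Theorem 1.1]{DMR}, this distance is at least $\frac1{100}\min\{1,\|D_+\|_{\mathsf F}/2\}$, where $\|\cdot\|_{\mathsf F}$ is the Frobenius norm. Lemma \ref{lem:tech} in the Appendix gives $\bE Q\ge c'd/\sqrt n$ for some $c'>0$.

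Hence $2(\epsilon+e^{-d/2})\ge c'd/\sqrt n$, which proves the theorem.
\end{proof}

The next proof shows that a converter can hold only a small reserve without being detected, and that a small reserve does not suffice to label an unexpected large covariate.

\begin{proof}[Proof of Theorem \ref{thm4}]
Fix $n$ and a converter that keeps the covariates. We construct events whose probability tends to one for true data and to zero for imitated data, as $m\to\infty$. This forces $\epsilon=1$. ``With high probability'' refers to this limit, and $m\ge n$ throughout.

The hypotheses $p<6$ and $2\alpha\gamma_p<1$ allow us to choose $\delta$ with
\[
\frac{2p-4}{3p-2}=\frac{\gamma_p}{1+\gamma_p}<\delta<\min\Big\{\frac12,\frac1{2\alpha+1}\Big\}.
\]
Put
\[
d=\lfloor m^\delta\rfloor,\qquad\eta=\frac{\sqrt d\,\log m}m,\qquad a=\frac{m\log^2m}{d^{3/2}} .
\]
Then \eqref{fits} holds for large $m$, $a\to\infty$, and $ad/m\to0$. We have $u_t=\sqrt{A_t}\,g_t$, with $g_t\sim N(0,I_d)$ independent of $A_t$. Here $A_t=\lim_k\|P_k\phi(x_t)\|^2/k$ is a function of $x_t$. Let
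\[
\mathcal S=\{m<t\le2m:\ a\le A_t\le2a\},\qquad N=\bE|\mathcal S|\asymp ma^{-p/2},\qquad\Gamma=\frac{Nad}m .
\]
The lower bound on $\delta$ gives $\Gamma\asymp d\,a^{1-p/2}\to\infty$. So $N\to\infty$, and $|\mathcal S|/N\to1$ in probability.

Let $s_t$ be the sign of the residual $y_t-\langle u_t,\nu_{t-1}\rangle$, and define
\begin{gather*}
\Upsilon=\sum_{t\in\mathcal S}s_t\langle u_t,\theta-\nu_{t-1}\rangle,\\
\mathcal A=\Big\{\|\theta-\nu_t\|^2\le\frac d{m+t}+2\eta\ \text{ for all }m\le t\le2m\Big\}.
\end{gather*}
The event we use is $\mathcal A\cap\{\Upsilon\ge\Gamma/20\}$. By the usual tail bound for Gaussian quadratic forms, a vector $Z\sim N(0,\Sigma)$ with $\Sigma\preceq I_d/m$ satisfies
\begin{gather}\label{chi}
\bP\big(\big|\|Z\|^2-\Tr\,\Sigma\big|>\eta\big)=o(1/m).
\end{gather}

\noindent\textit{True data.}
Let $D_t=\sum_{j\le t}(u_ju_j^\top-I)$. By Doob's inequality, $\bE\max_{t\le2m}\|D_t\|_{\mathsf F}^2=O(md^2)=o(m^2)$. So with high probability $\|D_t\|_{\mathsf F}\le m$ for all $t\le2m$. In that case $I/(4m)\preceq\Sigma_t\preceq I/m$, and the identity
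\[
\Sigma_t=\frac I{m+t}-\frac{D_t}{(m+t)^2}+\frac{D_t\Sigma_tD_t}{(m+t)^2}
\]
gives $\Tr\,\Sigma_t\le d/(m+t)+2\sqrt d/m$. By \eqref{chi}, $\mathcal A$ holds with high probability.

Write $\Upsilon=\Upsilon_1+\Upsilon_2$ according to $\theta-\nu_{t-1}=(\theta-\nu_t)+(\nu_t-\nu_{t-1})$. Given the covariates, the residuals are independent $N(0,1+v_t)$ variables, where $v_t=u_t^\top\Sigma_{t-1}u_t$. Moreover $\langle u_t,\nu_t-\nu_{t-1}\rangle$ is $v_t/(1+v_t)$ times the residual. With high probability $ad/(8m)\le v_t\le1$ for all $t\in\mathcal S$. Then $\Upsilon_2$ is at least $ad/(8\sqrt2\,m)$ times a sum of $|\mathcal S|$ absolute values of independent standard normal variables. Hence $\Upsilon_2\ge\Gamma/16$ with high probability.

Put $\nu_{2m+1}:=\theta$ and $V_k=\sum_{t\in\mathcal S,\,t<k}s_tu_t$. Summation by parts gives
\[
\Upsilon_1=\sum_{k=m+1}^{2m+1}\langle V_k,\nu_k-\nu_{k-1}\rangle .
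\]
Given the covariates, each increment $\nu_k-\nu_{k-1}$ is centered and independent of the earlier residuals, and the covariances of the increments sum to at most $I/m$. The signs are independent and symmetric, so the conditional mean of $V_kV_k^\top$ is at most $\sum_{\mathcal S}u_tu_t^\top$. Thus $\bE\Upsilon_1^2\le m^{-1}\bE\sum_{\mathcal S}\|u_t\|^2\le2\Gamma$. It follows that $\Upsilon\ge\Gamma/20$ with high probability.

\medskip\noindent\textit{Imitated data.}
For $t\ge m$, the vector $\theta-\mu_t\sim N(0,I/(m+t))$ is independent of $\mu_t-\nu_t$. Expand the square, and use \eqref{chi} and a Gaussian tail bound for the cross term. With high probability,
\[
\|\theta-\nu_t\|^2\ge\frac d{m+t}-2\eta+\frac12\|\mu_t-\nu_t\|^2\qquad\text{for all }m\le t\le2m .
\]
On $\mathcal A$ this yields $\|\mu_t-\nu_t\|^2\le8\eta$. The increments $\mu_t-\mu_{t-1}$ are centered Gaussian with covariance at most $I/m^2$, so with high probability their squared norms are all at most $\eta$. Therefore, on $\mathcal A$ and outside an event of vanishing probability,
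\begin{gather}\label{close}
\|\mu_t-\nu_{t-1}\|^2\le18\eta\qquad\text{for all }m<t\le2m .
\end{gather}

Now write $\Upsilon=\Upsilon_3+\Upsilon_4$ according to $\theta-\nu_{t-1}=(\theta-\mu_t)+(\mu_t-\nu_{t-1})$. The converter keeps the covariates and cannot foresee them, so $x_t$ is independent of $\mu_t-\nu_{t-1}$. Hence
\[
\bE\sum_{t\in\mathcal S}|\langle u_t,\mu_t-\nu_{t-1}\rangle|\,\mathbf 1\{\|\mu_t-\nu_{t-1}\|^2\le18\eta\}\le6N\sqrt{a\eta}=\frac{6\Gamma}{\sqrt{\log m}} .
\]
By \eqref{close}, $\Upsilon_4\mathbf 1_{\mathcal A}=o_{\bP}(\Gamma)$.

Finally, $\Upsilon_3=\sum_k\langle V_k,\mu_k-\mu_{k-1}\rangle$ with $\mu_{2m+1}:=\theta$. Given the covariates and the converter's random numbers, this is a martingale sum, since $V_k$ uses only $\zeta_1,\dots,\zeta_{k-1}$. The covariances of the increments are multiples of $I$ that sum to at most $I/m$. Whatever the signs are, $\|V_k\|^2\le2a|\mathcal S|\,\|G\|_{\mathsf{op}}^2$, where $G$ is the standard Gaussian matrix with rows $g_t^\top$, $t\in\mathcal S$. Since $\|G\|_{\mathsf{op}}^2=O_{\bP}(N+d)$,
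\[
\Upsilon_3^2=O_{\bP}\Big(\frac{aN^2}m+\Gamma\Big)=O_{\bP}\Big(\frac{\Gamma^2}{\sqrt d\,\log^2m}+\Gamma\Big)=o_{\bP}(\Gamma^2).
\]
So the probability of $\mathcal A\cap\{\Upsilon\ge\Gamma/20\}$ tends to zero.
\end{proof}

\appendix
\section{Appendix: A Technical Lemma}

\begin{lem}\label{lem:tech}
Let $u_1,\dots,u_n$ be independent copies of a vector $u\in\mathbb R^d$ with $\bE uu^\top=I$ and $\bE\langle u,v\rangle^4\le c_{\mathsf M}\|v\|^4$ for all $v$. Let $D=n^{-1}\sum_tu_tu_t^\top-I$. There is $c>0$, depending only on $c_{\mathsf M}$, such that
\[
\bP\big(\|D_+\|_{\mathsf F}\ge c\,d/\sqrt n\big)\to1\qquad\text{as }d\to\infty\text{ with }d\le\sqrt n .
\]
\end{lem}

\begin{proof}
Since $\bE\|u\|^4\le c_{\mathsf M}d^2$, we have $\Tr\,D=O_{\bP}(d/\sqrt n)$. Put $Y_t=u_tu_t^\top-I$. Then
\[
n^2\|D\|_{\mathsf F}^2=\sum_t\|Y_t\|_{\mathsf F}^2+\sum_{t\ne t'}\Tr(Y_tY_{t'}).
\]
The first sum is at least $\sum_t(\|u_t\|^2-1)^2\ge n(d-1+\Tr\,D)^2$. The variable $\Tr(Y_1Y_2)$ is the degenerate Hoeffding projection of $\langle u_1,u_2\rangle^2$, so its second moment is at most $\bE\langle u_1,u_2\rangle^4\le c_{\mathsf M}^2d^2$. Terms with different unordered pairs are uncorrelated, so the second sum is $O_{\bP}(nd)$. Thus $\|D\|_{\mathsf F}^2\ge d^2/(2n)$ with probability tending to one.

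Let $D_-=D_+-D$. Under the stated moment condition, \cite[Theorem 1.1]{Oliveira} gives $\|D_-\|_{\mathsf{op}}\le C'\sqrt{d/n}$ with probability at least $1-2e^{-d}$, where $C'$ depends only on $c_{\mathsf M}$. Suppose that both bounds hold. If $\|D_+\|_{\mathsf F}^2\ge d^2/(4n)$, we are done. Otherwise
\[
\Tr\,D_-\ge\frac{\|D_-\|_{\mathsf F}^2}{\|D_-\|_{\mathsf{op}}}\ge\frac{d^{3/2}}{4C'\sqrt n}.
\]
With probability tending to one, $|\Tr\,D|$ is less than half of the right-hand side. Then $\|D_+\|_{\mathsf F}\ge\Tr\,D_+/\sqrt d\ge d/(8C'\sqrt n)$.
\end{proof}

\end{document}
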